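\documentclass[aps,floats]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Large deviations for the lifted dynamics of the Curie-Weiss model: \\
a short proof via the switching points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
C. Monthus [J. Stat. Mech. (2021) 103202] has obtained explicit rate functions for the time-averaged densities and flows of the Skew-Detailed-Balance dynamics of the Curie-Weiss model, and of its Detailed-Balance counterpart, both for the discrete and for the continuous magnetization. A short self-contained proof of these large deviation principles is given, for every size, temperature and initial condition. The central case is a run-and-tumble process whose switching rates vanish on half of the state space and diverge at the walls. Its empirical densities over a time $T$ are affine functions of its switching flows, up to an error of at most $2/T$. As a consequence, both large deviation bounds follow from the normalization of the trajectory probabilities and from a scalar linear differential equation, without any eigenvalue problem or ergodic theorem.
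\end{abstract}

\maketitle

\section{Introduction}

A Monte-Carlo algorithm estimates equilibrium averages by time averages along a Markov trajectory. When Detailed-Balance holds, this trajectory often retraces its steps. Lifted algorithms \cite{CLP,DHN} avoid this by storing a direction $\sigma=\pm$ that is reversed only occasionally. For the Curie-Weiss model of $N$ spins, Turitsyn, Chertkov and Vucelja \cite{TCV} have built such an algorithm from the Skew-Detailed-Balance condition. Its scaling limit \cite{BR} is a run-and-tumble process, known in statistics as the zig-zag process.

Algorithms can be compared through the large deviations of their time averages \cite{RBS}, either at Level 2 for the empirical density \cite{DV}, or at Level 2.5 for the density together with the flows \cite{Fortelle,MN,BFG,BC}. Monthus \cite{Monthus} has carried out this comparison for four dynamics of the Curie-Weiss magnetization. That work contains no numbered theorem, and we take its explicit rate functions as its main result. The central one concerns the run-and-tumble process in the effective potential $V(m)$, where the Level 2.5 leads to
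\begin{equation}
I_2^{SDB}[\rho]=\frac12\int_{-1}^{1}dm\left[\,|\rho'|\ln\frac{|\rho'|}{N|V'|\rho}-|\rho'|+N|V'|\rho\right]
\label{main}
\end{equation}
for absolutely continuous probability densities with $\rho'V'\le0$ almost everywhere, the rate being infinite otherwise.

In \cite{Monthus}, Eq. \ref{main} is deduced from a Level 2.5 formula that is written in \cite{MonthusRun} by analogy with jump processes. Two rigorous approaches are available for closely related processes. Bierkens, Nyquist and Schlottke \cite{BNS} prove the Level 2 principle on the circle and on the line via the semigroup theory of Feng and Kurtz. On the circle, they solve a principal eigenvalue problem, evaluate the Donsker-Varadhan functional, and reach the explicit formula for minimal switching rates as a formal limit. Arndt and Nyquist \cite{AN} use a stochastic control representation, weak limits of controlled processes, and the ergodicity of near-optimal controls. They check their lower bound when the switching rates are strictly positive, and they also make the formal limit of \cite{BNS} rigorous. Both works treat unbounded domains, which are not considered here. Both assume continuous rates and no walls, whereas the process of \cite{Monthus} hits the walls $m=\pm1$, where its rates diverge.

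In the present paper, the rate functions of the four dynamics are proved directly. For the run-and-tumble process, the simplification comes from keeping the switching flow as the only variable. No stationarity constraint is then left, the logarithms of the likelihood ratios are affine up to bounded errors, and the rate function is their supremum, which can be computed point by point. The ingredients have known origins. The tilting of the rates is the usual route to the Level 2.5 \cite{MN,BFG,BC}. The relation between the density and the switching points appears without its error term in \cite{MonthusRun}. The deduction of the lower bound from the upper bound is the exposed-point argument of G\"artner, Ellis and Baldi (see Theorem 4.5.20 of \cite{DZ}, and \cite{Zapata} for general families of test functions).

Section \ref{sec_tilt} proves the version of this argument that we need, and section \ref{sec_eq} fixes the notations for the model. The two Markov chains are treated in sections \ref{sec_DBchain} and \ref{sec_SDBchain}, and the diffusion in section \ref{sec_diff}. Section \ref{sec_run} contains the proof of the Level 2.5 and of Eq. \ref{main} for the run-and-tumble process, and is independent of the three previous dynamics. Section \ref{sec_conclusion} concludes. Appendix \ref{app_time} corrects a side estimate of \cite{Monthus} that plays no role in the large deviations.

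\section{Large deviations from the normalization of tilted dynamics}
\label{sec_tilt}

\subsection{Reminder on large deviation principles and on their contraction}

Random points $X_T$, $T\ge1$, of a metric space ${\cal X}$ satisfy the large deviation principle with rate function $I$ if the sets $\{I\le a\}$ are compact and if
\begin{equation}
\limsup_{T\to\infty}\frac1T\ln P(X_T\in C)\le-\inf_C I,
\qquad
\liminf_{T\to\infty}\frac1T\ln P(X_T\in O)\ge-\inf_O I
\end{equation}
for every closed set $C$ and every open set $O$. The only fact of large deviation theory that we quote is the contraction principle (Theorems 4.2.1 and 4.2.13 of \cite{DZ}): if $\Psi$ is a continuous map into a metric space and if $Y_T$ is within a deterministic distance $O(1/T)$ of $\Psi(X_T)$, then $Y_T$ satisfies the principle with rate function $\inf\{I(x):\Psi(x)=y\}$.

For $a,b\ge0$, we will use the function
\begin{equation}
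h(a|b)\equiv a\ln\frac ab-a+b=\sup_{u>0}\left[a\ln u-(u-1)b\right]
\label{h}
\end{equation}
with $h(0|b)=b$, and $h(a|0)=+\infty$ for $a>0$. A given $u$ attains the supremum if and only if $a=ub$.

\subsection{Criterion giving the two bounds from a single inequality}
\label{sub_criterion}

Let ${\cal F}$ be a family of continuous real functions on ${\cal X}$ that contains $0$, and let
\begin{equation}
I(x)\equiv\sup_{F\in{\cal F}}F(x).
\label{sup}
\end{equation}
{\it The points $X_T$ satisfy the large deviation principle with rate function $I$ under the four following conditions.}

(A) Normalization: for each $F\in{\cal F}$, the average $\langle e^{TF(X_T)}\rangle$ is $e^{o(T)}$.

(B) Compactness: for each $F\in{\cal F}$, there is $G\in{\cal F}$ such that all the sets $\{G-F\le a\}$ are compact.

(C) Contact: for each $F\in{\cal F}$, the equation $I(x)=F(x)$ has exactly one solution $x_F$.

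(D) Density: each $x$ with $I(x)<\infty$ is a limit of contact points $x_{F_n}$ with $\limsup_n I(x_{F_n})\le I(x)$.

\medskip
{\it Proof.} Fix $F\in{\cal F}$, a real number $a$, and a closed set $C$ on which $I-F>a$. The open sets $\{\tilde F-F>b\}$ with $\tilde F\in{\cal F}$ and $b>a$ cover $C$. By (B), one of them has a compact complement, so finitely many of them cover $C$. Hence there are $F_1,\dots,F_n\in{\cal F}$ and $b>a$ with $F\le\max_iF_i-b$ on $C$, and (A) gives
\begin{equation}
\left\langle e^{TF(X_T)}\,{\bf 1}_{X_T\in C}\right\rangle
\le e^{-Tb}\sum_{i=1}^n\left\langle e^{TF_i(X_T)}\right\rangle=e^{-Tb+o(T)}.
\label{key}
\end{equation}
The choice $F=0$, with any $a<\inf_CI$, is the upper bound. Condition (B) for $F=0$ also shows that the closed set $\{I\le a\}\subset\{G\le a\}$ is compact.

Now let $O$ be an open neighborhood of $x_F$, small enough that $F<I(x_F)+\epsilon$ on $O$. By (C), one has $I-F>0$ outside $O$. So Eq. \ref{key} with $a=0$ shows that the complement of $O$ makes an exponentially small contribution to (A), and
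\begin{equation}
e^{o(T)}=\left\langle e^{TF(X_T)}\,{\bf 1}_{X_T\in O}\right\rangle\le e^{T[I(x_F)+\epsilon]}\,P(X_T\in O).
\end{equation}
This is the lower bound around $x_F$, and (D) extends it to every point. \hfill$\square$

\medskip
In all our applications, ${\cal X}$ is convex and the functions $F$ are affine. Then $I$ is convex and vanishes at the contact point $x_0$ of $F=0$, so that $I((1-\epsilon)x+\epsilon x_0)\le I(x)$. It is thus enough to check (D) for the {\it mixtures} $(1-\epsilon)x+\epsilon x_0$ with $I(x)<\infty$ and $0<\epsilon<1$.

\subsection{Level 2.5 for irreducible Markov chains on a finite set}
\label{sub_finite}

Let $w(x,y)$ be the jump rate from $y$ to $x\ne y$, and call $(x,y)$ a link if $w(x,y)>0$. Let $\rho_T(y)$ be the fraction of $[0,T]$ spent at $y$, and let $Tq_T(x,y)$ be the number of jumps from $y$ to $x$. The space ${\cal X}$ consists of all pairs $(\rho,q)$ of a probability vector and of a non-negative function on the links. For any $u>0$ on the links and any $f$ on the states, set
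\begin{equation}
F_{u,f}(\rho,q)=\sum_{\rm links}\left[q(x,y)\ln u(x,y)-(u(x,y)-1)w(x,y)\rho(y)\right]
+\sum_{\rm links}q(x,y)\left[f(x)-f(y)\right].
\end{equation}
The supremum over $f$ is infinite unless $q$ is stationary, i.e. unless the incoming and outgoing flows are equal at each state. For stationary $q$, the second sum vanishes, and by Eq. \ref{h} the supremum over $u$ is
\begin{equation}
I_{2.5}[\rho,q]=\sum_{\rm links}h\big(q(x,y)\,\big|\,w(x,y)\rho(y)\big).
\label{finite}
\end{equation}
The four conditions hold for the following reasons.

(A) At $(\rho_T,q_T)$, the first sum multiplied by $T$ is the logarithm of the likelihood ratio of the trajectory between the rates $uw$ and $w$, and this ratio has average one. The second sum multiplied by $T$ telescopes and is bounded.

(B) The difference $F_{2u,f}-F_{u,f}$ is $(\ln2)\sum q$ plus a bounded function.

(C) Contact means that $q=uw\rho$ is stationary, so $\rho$ is the unique steady state of the irreducible rates $uw$.

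(D) A mixture is stationary and has positive entries, so it is itself the contact point for $u=q/(w\rho)$.

This proves the known principle \cite{Fortelle,BFG} with the rate function of Eq. \ref{finite}.

\section{Reminder on the equilibrium magnetization of the Curie-Weiss model}
\label{sec_eq}

The size $N$, the coupling $J>0$ and the inverse temperature $\beta$ are fixed, and initial conditions are arbitrary. The magnetization $M\in\{-N,-N+2,\dots,N\}$ has the equilibrium weight $\binom{N}{(N+M)/2}e^{\beta JM^2/(2N)}$. The effective dynamics of \cite{Monthus} for $m=M/N\in[-1,1]$ sample the probability density
\begin{equation}
p_{eq}(m)\propto e^{-NV(m)},\qquad
V(m)=\frac{1+m}2\ln(1+m)+\frac{1-m}2\ln(1-m)-\frac{\beta J}2m^2 .
\end{equation}
The derivative $V'(m)={\rm artanh}(m)-\beta Jm$ has at most three zeros, and diverges only logarithmically at $m=\pm1$. In particular $V'$ is integrable, and $p_{eq}$ is bounded above and below by positive constants.

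\section{Markov chain with Detailed-Balance for the discrete magnetization $M$}
\label{sec_DBchain}

The jumps $M\to M\pm2$ occur with the rates
\begin{equation}
W^\pm(M)=\frac{N\mp M}2\,e^{\pm\beta JM/N}.
\end{equation}
This chain is irreducible, so Eq. \ref{finite} applies. A flow is stationary exactly when the two flows between $M$ and $M+2$ have a common value $j(M+1)$, as one sees by summing the balance over the magnetizations up to $M$. Hence
\begin{equation}
I_{2.5}[\rho,j]=\sum_{M<N}\Big[h\big(j(M+1)\,\big|\,W^+(M)\rho(M)\big)+h\big(j(M+1)\,\big|\,W^-(M+2)\rho(M+2)\big)\Big].
\end{equation}
The minimum of $h(j|a)+h(j|b)$ is reached at $j=\sqrt{ab}$, so the contraction over $j$ gives
\begin{equation}
I_2[\rho]=\sum_{M<N}\left[\sqrt{W^+(M)\rho(M)}-\sqrt{W^-(M+2)\rho(M+2)}\right]^2 .
\end{equation}

\section{Lifted Markov chain with Skew-Detailed-Balance for the discrete magnetization $M$}
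\label{sec_SDBchain}

The state $(M,\sigma)$ jumps to $(M+2\sigma,\sigma)$ with rate $W^\sigma(M)$, and to $(M,-\sigma)$ with rate
\begin{equation}
\Gamma^\sigma(M)=\left[W^{-\sigma}(M)-W^\sigma(M)\right]_+ ,\qquad [z]_+\equiv\max(z,0).
\end{equation}
Since $\Gamma^+(N)$ and $\Gamma^-(-N)$ are positive, the perimeter of this ladder is a cycle of links through all the states, and Eq. \ref{finite} applies again. By the same summation, stationarity forces the two flows between $M$ and $M+2$ to have a common value $j(M+1)\ge0$. With the convention $j(\pm(N+1))=0$, the remaining condition on the switching flows $Q^\sigma(M)$ out of $(M,\sigma)$ is
\begin{equation}
Q^+(M)-Q^-(M)=j(M-1)-j(M+1).
\end{equation}
At most one of the two switches is possible at each $M$, so $Q^\sigma(M)=[\sigma j(M-1)-\sigma j(M+1)]_+$ and
\begin{eqnarray}
I_{2.5}[\rho^\pm,j]&=&\sum_{M<N}\Big[h\big(j(M+1)\,\big|\,W^+(M)\rho^+(M)\big)+h\big(j(M+1)\,\big|\,W^-(M+2)\rho^-(M+2)\big)\Big]
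\nonumber\\
&&+\sum_M\sum_{\sigma=\pm}h\big([\sigma j(M-1)-\sigma j(M+1)]_+\,\big|\,\Gamma^\sigma(M)\rho^\sigma(M)\big).
\end{eqnarray}
This is the rate function of \cite{Monthus}. Where both switching rates vanish, as at $M=0$, the second line imposes $j(M-1)=j(M+1)$.

\section{Diffusion with Detailed-Balance for the continuous magnetization $m$}
\label{sec_diff}

\subsection{Rate function at Level 2}

The process $dm=-2V'(m)dt+\sqrt{2D}\,dB_t$, with $D=2/N$, is reflected at $m=\pm1$. Its empirical current tested against a smooth function is a boundary term of order $1/T$, so only the Level 2 has to be considered. {\it The empirical density $\rho_T$ satisfies the large deviation principle in the weak topology, with}
\begin{equation}
I_2^{DB}[\rho]=\frac1{2N}\int_{-1}^1dm\,\rho\left[NV'+\frac{\rho'}\rho\right]^2
\label{DBdiff}
\end{equation}
{\it if $\rho$ is an absolutely continuous function, and $I_2^{DB}=+\infty$ otherwise.}

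\subsection{Proof via the tilts of the drift}

The space ${\cal X}$ of probability measures on $[-1,1]$ is compact, so (B) holds. For $g\in C^1[-1,1]$ with $g(\pm1)=0$, the product $V'g$ extends continuously by zero at the walls, and we set
\begin{equation}
F_g(\rho)=D\left[\Lambda(g)-\int g^2d\rho\right],\qquad \Lambda(g)\equiv\int(NV'g-g')\,d\rho .
\end{equation}
By It\^o's formula for a primitive of $g$, the quantity $TF_g(\rho_T)$ differs by a bounded term from $\sqrt{2D}\int_0^Tg\,dB-D\int_0^Tg^2dt$, whose exponential has average one. This is (A).

Suppose that the supremum $I(\rho)$ is finite. Optimizing over the multiples of $g$ gives $D\Lambda(g)^2\le4I(\rho)\int g^2d\rho$, so that $\Lambda(g)=2\int gb\,d\rho$ for some $b\in L^2(\rho)$. On the open interval, this means $(e^{NV}\rho)'=2be^{NV}\rho$ in the sense of distributions. The right hand side is a finite measure, so $\rho$ has a bounded density there, and the same equation then shows that this density is absolutely continuous on $[-1,1]$. An integration by parts leaves $g'(1)\rho(\{1\})+g'(-1)\rho(\{-1\})=0$ for all $g$, which excludes atoms at the walls.

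Conversely, for any absolutely continuous density with $\rho'=(2b-NV')\rho$ and $b\in L^2(\rho)$, one has
\begin{equation}
F_g(\rho)=D\int b^2d\rho-D\int(b-g)^2d\rho .
\end{equation}
The functions $g$ are dense in $L^2(\rho)$, so $I(\rho)=D\int b^2d\rho$, which is Eq. \ref{DBdiff}. Contact means $\rho'=(2g-NV')\rho$, whose only normalized solution is $\rho_g\propto p_{eq}\exp(2\int_0^mg)$. This is (C). For a mixture with $\rho_0=p_{eq}$, the density is bounded below, so $b\in L^2(dm)$. If $g_n\to b$ in $L^2(dm)$, then $\rho_{g_n}\to\rho$ uniformly and $I(\rho_{g_n})=D\int g_n^2\rho_{g_n}dm\to I(\rho)$. This is (D). \hfill$\square$

\section{Run-and-tumble process with Skew-Detailed-Balance for the continuous magnetization $m$}
\label{sec_run}

\subsection{Dynamics, empirical observables and rate function at Level 2.5}

The state $(m,\sigma)$ belongs to $E=[-1,1]\times\{\pm\}$, and we write $\int_E$ for $\sum_\sigma\int_{-1}^1dm$. The magnetization moves with velocity $\sigma$, and $\sigma$ switches with the rate
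\begin{equation}
\gamma^\sigma(m)=N\left[\sigma V'(m)\right]_+ .
\label{gamma}
\end{equation}
There is no flow through the walls, where the velocity is simply reversed. These reflections are not counted as switches. Without switches, the motion covers $E$ once in a time $4$. So each waiting time exceeds $4$ with conditional probability $\exp(-\int_E\gamma)>0$, and the switches cannot accumulate. The same holds for any integrable rates.

Let $\rho_T^\sigma(m)dm$ be the fraction of $[0,T]$ spent in $dm$ with velocity $\sigma$, and let $\rho_T=\rho_T^++\rho_T^-$. The empirical currents are $\pm\rho_T^\pm$. The switching flow $Q_T=(Q_T^+,Q_T^-)$ is the measure on $E$ that gives the mass $1/T$ to the state from which each switch occurs. We use the $L^1$ topology for densities. For finite non-negative measures $Q$ on $E$, we use the weak topology, which is metrizable, and we write $|Q|$ for the total mass.

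\medskip
{\it The triple $(\rho_T^+,\rho_T^-,Q_T)$ satisfies the large deviation principle. Its rate function is}
\begin{equation}
I_{2.5}=\sum_{\sigma=\pm}\int_{-1}^1dm\;h\left(Q^\sigma(m)\,\Big|\,\gamma^\sigma(m)\frac{\rho(m)}2\right)
\label{run25}
\end{equation}
{\it if $Q$ has densities $Q^\pm(m)$ and if $\rho^+=\rho^-=\rho/2$, where $\rho$ is an absolutely continuous probability density with $\rho'=2(Q^--Q^+)$. It is infinite otherwise.}

\medskip
The next four subsections prove this statement by applying the criterion of subsection \ref{sub_criterion} to $X_T=Q_T$ alone.

\subsection{Reconstruction of the empirical densities from the switching points}

For any $Q$, the function of integral one and of derivative $2(Q^--Q^+)$ on $]-1,1[$ is
\begin{equation}
R_Q(m)=\frac12+\int\left[{\rm sgn}(m-y)+y\right](Q^--Q^+)(dy),
\qquad |R_Q|\le\frac12+2|Q| .
\label{R}
\end{equation}
It is affine in $Q$. If $Q_n\to Q$ weakly, then $R_{Q_n}\to R_Q$ boundedly, outside the countable set of the atoms of $Q$. So $Q\mapsto R_Q$ is continuous into $L^1$, and $Q\mapsto\int gR_Q\,dm$ is continuous for every integrable $g$.

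Since the speed is one, $T\rho_T(m)$ is the number of monotone runs of the trajectory that cover $m$. A switch out of $\sigma=-$ is the left end of two runs, and a switch out of $\sigma=+$ is the right end of two runs. The only other ends inside the interval are $m(0)$ and $m(T)$. Hence $T(\rho_T-R_{Q_T})$ has total variation at most $2$ and integral zero, so it is bounded by $2$. Moreover $T|\rho_T^+-\rho_T^-|\le1$, because the passages through $m$ alternate in direction. For every trajectory, one thus has
\begin{equation}
\left|\rho_T^\pm(m)-\frac12R_{Q_T}(m)\right|\le\frac2T
\qquad{\rm and}\qquad R_{Q_T}(m)\ge-\frac2T
\label{crossing}
\end{equation}
for almost every $m$. In particular, for $T\ge1$, the flow $Q_T$ belongs to the closed convex set
\begin{equation}
{\cal X}=\{Q:\ R_Q\ge-2\ \text{almost everywhere}\}.
\end{equation}

\subsection{Tilts of the switching rates: conditions (A) and (B)}

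For each continuous $u>0$ on $E$, consider the continuous affine function
\begin{equation}
F_u(Q)=\int\ln u\;dQ-\frac12\int_E(u-1)\gamma R_Q .
\label{Fu}
\end{equation}
Given its initial state, a trajectory is determined by its switching times $t_1<\dots<t_n$, whose probability density is
\begin{equation}
\left[\prod_{i=1}^n\gamma^{\sigma(t_i^-)}(m(t_i))\right]\exp\left(-T\int_E\gamma^\sigma\rho_T^\sigma\right).
\end{equation}
The likelihood ratio between the rates $u\gamma$ and $\gamma$ has average one. By Eq. \ref{crossing}, its logarithm differs from $TF_u(Q_T)$ by at most $2\int_E|u-1|\gamma$. This is (A).

For (B), let $g=(u^+\gamma^++u^-\gamma^-)/2$ and choose $K>0$ with $\int[g-K]_+dm\le1/4$. For $Q\in{\cal X}$, the function $R_Q+2$ has integral $5$ and lies between $0$ and $3+2|Q|$. So $\int g(R_Q+2)dm\le5K+(3+2|Q|)/4$, and
\begin{equation}
F_{2u}(Q)-F_u(Q)=|Q|\ln2-\int gR_Q\,dm\ \ge\ \left(\ln2-\frac12\right)|Q|-5K-1 .
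\end{equation}
Since $\ln2>1/2$ and closed sets of measures of bounded mass on $E$ are compact, (B) follows.

\subsection{Explicit supremum over the tilts}

A Borel function on $E$ with values in $[1/k,k]$ is the limit, almost everywhere for $Q+dm$, of continuous functions with the same bounds. By dominated convergence, such Borel functions $u$ can be included in $I(Q)=\sup_uF_u(Q)$ without changing its value. There are three cases.

(i) If $R_Q<0$ on a set $S\subset[-1,1]$ of positive length, then $u=1+k{\bf 1}_S(m)$ with $k\to\infty$ gives $I(Q)=+\infty$, because $\gamma^++\gamma^->0$ almost everywhere.

(ii) If $R_Q\ge0$ and if $Q$ charges a set $S\subset E$ that is null for $\gamma R_Q\,dm$, then $u=1+k{\bf 1}_S$ gives $I(Q)=+\infty$ again.

(iii) Otherwise $R_Q\ge0$, and $Q$ has a density of the form
\begin{equation}
Q=\frac12\,v\gamma R_Q,\qquad v\ge0 .
\label{fixed}
\end{equation}
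Then $F_u(Q)=\frac12\int_E(v\ln u-u+1)\gamma R_Q$, where the bracket is at most $h(v|1)$ by Eq. \ref{h}. For the truncations $u=v_k\equiv\min(k,\max(1/k,v))$, $k\ge1$, the bracket increases from $0$ to $h(v|1)$. Monotone convergence gives
\begin{equation}
I(Q)=\frac12\int_Eh(v|1)\,\gamma R_Q .
\label{IQ}
\end{equation}
In all three cases, $I(Q)$ is the announced rate function evaluated at $\rho^\pm=R_Q/2$.

\subsection{Contact points via a linear differential equation: conditions (C) and (D)}

Let $v\ge0$ be a Borel function with $\int_Eh(v|1)\gamma<\infty$. Then $v\gamma$ is integrable, since Eq. \ref{h} with $u=e$ gives $v\le h(v|1)+2$. If $Q$ solves Eq. \ref{fixed}, then $R_Q$ is absolutely continuous with $R_Q'=(v^-\gamma^--v^+\gamma^+)R_Q$. So $R_Q$ is the probability density
\begin{equation}
\rho_v(m)\propto\exp\int_0^m(v^-\gamma^--v^+\gamma^+)\,dy .
\label{rhov}
\end{equation}
Conversely, $Q_v\equiv v\gamma\rho_v/2$ satisfies $R_{Q_v}=\rho_v$. Thus $Q_v$ is the unique solution of Eq. \ref{fixed}. By the equality case of Eq. \ref{h}, the contact $I(Q)=F_u(Q)$ holds exactly when $Q$ solves Eq. \ref{fixed} with $v=u$. This is (C). The contact point of $F_1=0$ has the density $\rho_1=p_{eq}$.

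For (D), let $Q$ be a mixture. Then $I(Q)<\infty$, and $R_Q\ge\epsilon p_{eq}$ is bounded below. By Eq. \ref{IQ}, one has $Q=Q_v$ for some $v$ as above. Suppose that $v_n\to v$ almost everywhere, with all the $h(v_n|1)\gamma$ bounded by a single integrable function. Dominated convergence gives $v_n\gamma\to v\gamma$ in $L^1$, hence $\rho_{v_n}\to\rho_v$ uniformly, and then
\begin{equation}
Q_{v_n}\to Q_v,\qquad I(Q_{v_n})\to I(Q_v).
\end{equation}
Apply this first to the truncations, which satisfy $h(v_k|1)\le h(v|1)$, and then to continuous approximations of each $v_k$ with values in $[1/k,k]$. This is (D).

So $Q_T$ satisfies the large deviation principle with rate function $I$. By Eq. \ref{crossing}, the contraction along the map $Q\mapsto(R_Q/2,R_Q/2,Q)$ completes the proof of Eq. \ref{run25}. \hfill$\square$

\subsection{Level 2 and comparison with the diffusion}

When Eq. \ref{run25} is finite, $Q^+$ vanishes almost everywhere outside $\{V'>0\}$, and $Q^-$ outside $\{V'<0\}$. The relation $\rho'=2(Q^--Q^+)$ then requires $\rho'V'\le0$, and leaves the single possibility
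\begin{equation}
Q^\sigma=\frac12\left[-\sigma\rho'\right]_+ .
\end{equation}
So the contraction involves no optimization. {\it The density $\rho_T$ satisfies the large deviation principle in $L^1$ with the rate function of Eq. \ref{main}}, which is $\frac12\int h\big(|\rho'|\,\big|\,N|V'|\rho\big)dm$. Note that the Heaviside functions of $\rho'$ in the formula of \cite{Monthus} have to be read as constraints: a slope of the wrong sign has an infinite cost. The Level 1 for any bounded observable of $m$ follows by one more contraction.

To compare with the diffusion, take $\rho\propto e^{-N(V+\epsilon\phi)}$, with $\phi$ smooth and $\phi'/V'$ bounded. Since $h(1+s|1)=s^2/2+O(s^3)$, Eqs \ref{main} and \ref{DBdiff} become
\begin{equation}
I_2^{SDB}=\frac{N\epsilon^2}2\int_{-1}^1dm\,p_{eq}\frac{(\phi')^2}{2|V'|}+O(\epsilon^3),
\qquad
I_2^{DB}=\frac{N\epsilon^2}2\int_{-1}^1dm\,p_{eq}(\phi')^2+O(\epsilon^3).
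\end{equation}
The first is larger when $\phi'$ is supported in $\{|V'|<1/2\}$, and smaller when it is supported in $\{|V'|>1/2\}$. Both regions are non-empty, so neither rate function dominates the other, as observed in \cite{Monthus}.

\section{Conclusion}
\label{sec_conclusion}

The rate functions of \cite{Monthus} for the four Curie-Weiss dynamics have all been obtained as suprema of explicit affine functions, with the upper and lower bounds coming from Eq. \ref{key}. For the run-and-tumble process, the counting of runs in Eq. \ref{crossing} removes the stationarity constraints, and the uniqueness of the solution in Eq. \ref{rhov} replaces the ergodic theory of the tilted processes. The proof of Eq. \ref{run25} uses only that $\gamma^\pm$ are integrable with $\gamma^++\gamma^->0$ almost everywhere. It therefore applies unchanged to potentials with any number of wells, and to non-minimal switching rates.

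\appendix

\section{Exact value of the equilibrium time for the run-and-tumble process}
\label{app_time}

The appendices of \cite{Monthus} compute Green functions (see also \cite{RMK}), which are neither used nor rederived here. One estimate drawn from them needs a correction. In terms of $\Phi(y)=\int_{-1}^yp_{eq}\,dm$, the equilibrium time defined in Appendix E of \cite{Monthus} reads
\begin{equation}
\tau_{eq}^{tot}=2N\int_{-1}^1dm\,p_{eq}(m)\int_m^1dy\,|V'(y)|\frac{1-\Phi(y)}{p_{eq}(y)}
=2N\int_{-1}^1dy\,|V'|\frac{\Phi(1-\Phi)}{p_{eq}} .
\end{equation}
For $\beta J\le1$, one has $N|V'|/p_{eq}=(1/p_{eq})'$ on $]0,1[$. The symmetry $y\to-y$ and an integration by parts give
\begin{equation}
\tau_{eq}^{tot}=4\int_0^1(2\Phi-1)\,dy-\frac1{p_{eq}(0)}
=4-4\int_{-1}^1|m|\,p_{eq}\,dm-\frac1{p_{eq}(0)} .
\end{equation}
This tends to $4$ as $N\to\infty$, whereas the decays $N^{-1/2}$ for $\beta J<1$ and $N^{-1/4}$ for $\beta J=1$ are stated in \cite{Monthus}. The reason is that the rescaled integral used there diverges. The acceleration produced by lifting on the scale of the typical magnetization is a different statement, which is established by the scaling limits of \cite{BR}.

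\end{document}
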